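# ON COMMON SOLUTIONS TO MIXED PARETO QUASI-OPTIMIZATION PROBLEMS AND THE TOPOLOGICAL TVERBERG CONJECTURE IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when disjoint groups of criteria of a mixed Pareto quasi-optimization problem lead to the same decision. For continuous, convex, finite-dimensional data with decisions in $\mathbb R^d$, $d\ge3$, and $(r-1)(d+1)+1$ criteria, we show that $r$ such groups always exist if and only if $r$ is a prime power. The main step is the construction, for every $r$ that is not a prime power, of a continuous map from the $4(r-1)$-simplex to $\mathbb R^3$ under which no $r$ pairwise disjoint faces have a common point. Hence the topological Tverberg conjecture fails for every such $r$ in every dimension $d\ge3$.

**Key Words.** *Mixed Pareto quasi-optimization problems, common solutions, topological Tverberg conjecture, almost $r$-embeddings, chessboard complexes.*

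## 1 Introduction

In what follows $d\ge1$ and $r\ge2$ are integers, and $N=(r-1)(d+1)+1$. We write $\Delta$ for the simplex with vertices $e_1,\dots,e_N$, and $\Delta_I$ for its face indexed by $I\subset\{1,\dots,N\}$. Let $D\subset\mathbb R^d$ and $K\subset\mathbb R^n$ be nonempty compact convex sets, and let
$$S:D\times K\to2^D,\quad T:D\times K\to2^K,\quad F_1:K\times K\times D\to\mathbb R^N,\quad F_2:K\times D\times D\to\mathbb R^N$$
be given. For a nonempty group $I$ of criteria, $F_i^I$ consists of the components of $F_i$ indexed by $I$.

**Problem $(P_I)$.** Find $(\bar x,\bar y)$ with $\bar x\in S(\bar x,\bar y)$ and $\bar y\in T(\bar x,\bar y)$ such that
$$F_1^I(\bar y,\bar y,\bar x)\in PMin\,F_1^I(\bar y,T(\bar x,\bar y),\bar x),\qquad F_2^I(\bar y,\bar x,\bar x)\in PMin\,F_2^I(\bar y,\bar x,S(\bar x,\bar y)).$$

Here $PMin$ is the set of Pareto minimal points for the componentwise order. We call $\bar x$ a *decision* of $I$. The data are *regular* if $S,T$ are continuous with nonempty closed convex values, $F_1,F_2$ are continuous, and the components of $F_1(y,\cdot,x)$ and $F_2(y,x,\cdot)$ are convex.

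This is the form of the mixed problem treated in [1, Section 4.1]. The main theorem of [1] aims at more, namely one decision that is efficient under all scenarios at once. That is impossible in general (Remark 3.2). We therefore ask how many independent groups of criteria can be made to agree on a decision.

**Theorem 1.1.** *Let $d\ge3$. The following are equivalent.*

*(a) $r$ is a prime power.*

*(b) For all regular data there are $r$ pairwise disjoint nonempty groups of criteria with a common decision. (The component $\bar y$ may depend on the group.)*

*(c) For every continuous $f:\Delta\to\mathbb R^d$ there are $r$ pairwise disjoint faces whose images have a common point.*

Statement (c) is the topological Tverberg conjecture. It holds for affine maps [16], for primes [4] and for prime powers [13, 17]. The first counterexamples came from the work of Özaydin [13], Mabillard and Wagner [12], Gromov [9], Frick [8], and Blagojević, Frick and Ziegler [6]. The best range that we know of is $d\ge2r+1$, due to Avvakumov, Mabillard, Skopenkov and Wagner [3], who record the dimensions $2\le d<12$ as open. Counterexamples with more vertices, for large $d$, are in [2].

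Our main contribution is a counterexample in $\mathbb R^3$ for every $r$ that is not a prime power (Theorem 4.1). We do not treat $d=2$.

The earlier counterexamples use $r$-fold Whitney tricks in codimension at least two, which are not available here. Instead we start with a cone over a planar drawing and prolong its dangerous double curves into a network. A computation in free groups allows all surfaces along this network to be replaced by discs.

Several ingredients are borrowed. Binomial coefficients enter as in [13, 2], and winding numbers are used as in [15]. We also use the connectivity of chessboard complexes [5] and van Kampen diagrams [11]. The implication (a)$\Rightarrow$(b) is a parametrized version of the argument of [13, 17].

## 2 Preliminaries

**Definition 2.1.** A continuous map from a simplicial complex to $\mathbb R^d$ is an *almost $r$-embedding* if no $r$ pairwise disjoint faces have a common image point.

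By compactness, this property survives small perturbations. In Section 4 all maps and chains are piecewise linear, and general position is used as in [14]. We regard a 3-chain in $\mathbb R^3$ as an integer-valued function, and its boundary as the cooriented 2-chain of its jumps. The support of a chain $c$ is $|c|$.

**Lemma 2.2** ([5]). *Let $\Delta_{k,n}$ be the complex of partial injections from a $k$-set to an $n$-set. If $n\ge2k-1$, it is $(k-2)$-connected. In particular, for $k\ge3$, $H^{k-2}(\Delta_{k,n};\mathbb Z)=0$ and $H^{k-1}(\Delta_{k,n};\mathbb Z)$ is torsion-free.*

**Lemma 2.3** ([13, 17]). *Let $\mathbb G=(\mathbb Z/p)^\alpha$, let $U$ be an $m$-dimensional real representation without nonzero fixed vectors, and let $X$ be an $(m-1)$-connected free $\mathbb G$-complex. Then the Euler class of $U$ is nonzero in $H^m_{\mathbb G}(X;\mathbb F_p)$.*

Consider oriented discs with marked boundary intervals that spell words in a free group. We call a list of such discs *null* if some product of conjugates of their words is $1$.

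**Lemma 2.4** (cf. [11]). *The intervals of a null list can be joined in pairs by bands, each joining a letter to its inverse, so that the result is oriented and all its components have genus $0$.*

**Proof.** Place the discs in a half-plane. Draw arcs from their intervals to the boundary line, and further arcs around the discs for the conjugating letters, so that the line spells the given product. A free reduction closes these arcs up disjointly in the other half-plane. Discard closed curves. □

**Lemma 2.5.** *The complement in $\mathbb R^3$ of finitely many disjoint compact collapsible polyhedra is simply connected. Hence its second homology classes are represented by spheres, and its null-homologous spheres are null-homotopic.*

**Proof.** Regular neighbourhoods of the polyhedra are balls [14]. Apply the Hurewicz theorem. □

**Lemma 2.6** (cf. [15]). *If the 3-skeleton of the simplex with $4r-3$ vertices has an almost $r$-embedding in $\mathbb R^3$, so does the simplex.*

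**Proof.** Put the map in general position and extend it arbitrarily. If $r$ disjoint faces $\sigma_l$ have a common point, those with at most three vertices satisfy $\sum(4-|\sigma_l|)\le3$. There are only $4r-3$ vertices, so no $\sigma_l$ has more than four. This is a contradiction. □

## 3 Existence of solutions

**Theorem 3.1.** *If $r$ is a prime power, $d\ge1$ and the data are regular, then some $r$ pairwise disjoint nonempty groups of criteria have a common decision.*

**Proof.** For $\lambda\in[0,1]^N$ and $w=(x,y)\in D\times K$ put
$$H(\lambda,w)=\operatorname*{argmin}_{t\in S(w)}\langle\lambda,F_2(y,x,t)\rangle\times\operatorname*{argmin}_{v\in T(w)}\langle\lambda,F_1(y,v,x)\rangle .$$
This map is upper semicontinuous with nonempty compact convex values. If $\lambda\neq0$ and $w\in H(\lambda,w)$, then $w$ solves $(P_I)$ for $I=\operatorname{supp}\lambda$.

By [7], there is a continuous $\phi$ with values in $D\times K$ whose graph lies in the $\varepsilon$-neighbourhood of the graph of $H$. Using the nearest point retraction, extend $\phi$ to all $w$ in a ball $B$ about $0$ that contains $D\times K$ in its interior.

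Let $X$ be the set of tuples $(\lambda^1,\dots,\lambda^r)$ of nonnegative vectors with disjoint supports and total mass $1$. It is the $N$-fold join of $r$ points, hence $(N-2)$-connected. An elementary abelian group $\mathbb G$ of order $r$ acts freely on $X$ by permuting the $r$ places. Let $U$ be the quotient of $(\mathbb R^{d+1})^r$ by its diagonal, so that $\dim U=N-1$. Define an equivariant map
$$X\times B^r\to(\mathbb R^{d+n})^r\oplus U,\qquad(\lambda^l,w^l)_l\mapsto\Big(\big(w^l-\phi(\lambda^l,w^l)\big)_l,\ \big[(\|\lambda^l\|_1,x^l)_l\big]\Big).$$
It is homotopic to $((w^l)_l,0)$ through maps with no zero on $X\times\partial(B^r)$. Its relative Euler class is therefore the Thom class of $(\mathbb R^{d+n})^r$ times the Euler class of $U$. This is nonzero by Lemma 2.3 and the Thom isomorphism, so the map has a zero.

Letting $\varepsilon\to0$, we obtain $w^l\in H(\lambda^l,w^l)$ with $\|\lambda^l\|_1=1/r$ and $x^1=\dots=x^r$. The supports of the $\lambda^l$ are the required groups. □

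**Remark 3.2.** In [1, Theorem 3.1], let both sets and the values of all four constraint maps be $[0,1]$. Take the cones $\mathbb R_+$, $F_1=0$ and $F_2(y,x,t)=(2y-1)t$. All hypotheses hold. But any $t\ne\bar x$ is strictly better than $\bar x$ for $y=0$ or for $y=1$, so the conclusion fails. The gap is at (3.5) of that paper, where the scenario depends on the index.

## 4 Nonexistence of solutions

**Theorem 4.1.** *If $r$ is not a prime power, the simplex with $4r-3$ vertices has an almost $r$-embedding in $\mathbb R^3$.*

Put $k=r-1\ge5$. Let $W$ be a set of $2k$ *rows*, let $J=\{1,\dots,r\}$ be the set of *columns*, and put $V=W\sqcup J$. Thus $|V|=3r-2$. An edge $(u,j)$ between a row and a column is a *cell*, oriented from $j$ to $u$.

We draw the complete graph on $V$ in the plane $t_3=0$ and send the remaining $k$ vertices to the point $o=(0,0,-1)$. The image of the cone $\epsilon*o$ over an edge $\epsilon$ is its *wall*. Among $r$ disjoint faces, one misses $o$, and not all can contain three vertices of $V$. We shall construct the walls so that their dangerous intersections can be kept away from the faces that miss $o$.

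### 4.1 A planar drawing

In $\mathbb Z^W$ we use the unit vectors $e_u$, the indicator vectors $1_R$, and $\mathbf1=1_W$. A *type* is a family $v=(v_j)_{j\in J}$ of such vectors or their negatives; in sums it stands for $v_1\otimes\dots\otimes v_r$. We write $v[c:y]$ for $v$ with $v_c$ replaced by $y$.

A type of unit vectors is a *tuple*. A type is *terminal* if it is a tuple with two equal entries, or if it has the form $E[c:\mathbf1]$ for a tuple $E$.

Let $\mathcal T\subset(\mathbb Z^W)^{\otimes r}\otimes\mathbb Z^J$ be generated by the elements $v\otimes([a]-[b])$ with $v$ terminal and $v_a,v_b$ unit vectors. For a $k$-set $R\subset W$ put
$$\sigma_R=1_R\otimes1_{W\setminus R}\otimes1_R^{\otimes(r-2)}\otimes([1]-[2]).$$

**Lemma 4.2.** *There are integers $n_R$ with $\sum n_R=1$ and $\sum n_R\sigma_R\in\mathcal T$.*

**Proof.** For a tensor $x$ on the $k$ columns other than $2$, insert $\mathbf1$ in column $2$ and tensor with $[1]-[2]$. Let $\iota(x)$ be the result modulo $\mathcal T$.

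The map $\iota$ kills noninjective tuples. It also kills tensors with a factor $\mathbf1$; if that factor is in column $1$, write $[1]-[2]=([1]-[3])+([3]-[2])$. So $\iota$ factors through the quotient by these elements. This quotient is $H^{k-1}(\Delta_{k,2k})$, which is torsion-free. Let $x_R$ be the class of $1_R^{\otimes k}$ in it. Since $1_R^{\otimes r}$ is a sum of noninjective tuples, $\iota(x_R)=\sigma_R$.

Let $L\subset W$ with $|L|=k-1$. Then $\sum_{R\supset L}x_R$ is the sum of the injective tuples whose image contains $L$. This equals the sum, over all columns, of the tensor with $\mathbf1$ in that column and $1_L$ elsewhere. So it is $0$.

Now let $|L|=k-m$ with $1\le m\le k$. Summing the previous relation over the $(k-1)$-sets containing $L$ gives $m\sum_{R\supset L}x_R=0$. Hence $\sum_{R\supset L}x_R=0$. This sum has $\binom{r-1+m}{m}$ terms.

If a prime $p$ divided all these numbers, then $(1-z)^{-r}\equiv1$ modulo $(p,z^r)$. Then $(1-z)^r\equiv1$ as well, and $r$ would be a power of $p$. So the numbers have greatest common divisor $1$. □

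Write $\sum n_RR$ as an alternating formal sum $R_1-R_2+\dots+R_q$, with $q$ odd.

For each $s$ take a convex polygon with vertices in the cyclic order $P,Q,p_1,p_3,\dots,p_r,p_2$. The polygons are disjoint, have $PQ$ on the line $t_1=0$, and otherwise lie in $t_1>0$. The triangles $p_jPQ$ are positively oriented for odd $s$ and negatively for even $s$. Put a copy of column $j$ at $p_j$, copies of the rows of $R_s$ at $P$, and copies of the other rows at $Q$.

Suppose that the convex hulls of $r$ disjoint subsets of this copy of $V$ have a common point. One subset has no row at $P$ and one has none at $Q$, so the point is not on $PQ$. Hence every subset has exactly one column. The point then lies in all triangles $p_jPQ$, on some segment $p_aP$, and on some segment $p_bQ$. The only such point is $p_1P\cap p_2Q$.

Now separate the rows slightly into $t_1\le0$, so that the copy is in convex and general position. This point becomes a *grid*: the $k$ cells $(u,1)$, $u\in R_s$, cross the $k$ cells $(u',2)$, $u'\notin R_s$. Its $k^2$ crossings are called *feet*.

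Choose a point for each $v\in V$. Join it to its copies $v_s$ by generic arcs outside the convex hulls of the copies, using the half-plane $t_1\le0$ for the rows. Draw the edge $vw$ along
$$v,\ v_1,\ w_1,\ w,\ w_2,\ v_2,\ v,\ v_3,\ w_3,\ \dots,\ w_q,\ w .$$
The arcs cancel in the boundary of each triangle. So its winding number function is the alternating sum of those of its copies.

Say that a vertex or edge *covers* the points of its image. A triangle covers its boundary and the points of nonzero winding number. Outside the convex hulls, a point lies on the arcs of at most two vertices. Thus, after a small perturbation to general position away from the grids, we have:

**(D1)** A point covered by $r$ pairwise disjoint vertices, edges and triangles is a foot.

**(D2)** Near the $s$-th grid, the triangle $(j,u,u')$ with $j\ge3$ has winding number $1_{R_s}(u)-1_{R_s}(u')$.

**(D3)** There is a rectangle whose interior contains the grids and meets every cell, and which is disjoint from the convex hull of the edges between rows.

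The positive side of a drawn edge is its left side. Let $C$ be the cone with vertex $o$ over the rectangle, prolonged to height $1$, and put $\Omega=\operatorname{int}C\cap\{t_3>0\}$.

### 4.2 Networks

A *node* consists of cooriented squares, each belonging to a cell. An *end* of a node is a place on its boundary where two of these squares cross. If they belong to $(u,a)$ and $(u',b)$, the end carries a type with $v_a=e_u$ and $v_b=e_{u'}$. There are three kinds of nodes.

1. A **junction** is a cube with its three coordinate squares. These belong to cells $(u_a,a),(u_b,b),(u_c,c)$ in distinct columns. Each column $j$ has a vector $y_j$. Column $a$ has *label* $y_a$ on the negative side of its square and $y_a+e_{u_a}$ on the positive side, and likewise for $b$ and $c$. Every other column has the constant label $y_j\neq0$. A half-axis in the squares of $a$ and $b$ has the type formed by $e_{u_a}$, $e_{u_b}$ and the labels of the other columns along it. It is an end unless one of these labels is $0$. The same applies to the other half-axes. The junction is *plain* if all labels are indicator vectors.

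2. A **stop** is a cube with two crossing coordinate squares. One half of their common axis is an end of terminal type. The other half is *blind*.

3. A **grid node** consists of small vertical rectangles over the $2k$ segments of a grid. Above the crossing of $(u,1)$ and $(u',2)$ it has an end of type $(e_u,e_{u'},1_{R_s},\dots,1_{R_s})$.

Mirror images of junctions and stops are allowed. A *tube* is the product of a cross and an interval, so it consists of two crossing *bands*. It may join two ends with the same type, the same two columns and opposite handedness, preserving coorientations.

A *network* consists of all the grid nodes and finitely many other nodes, with all ends joined by tubes. In a network, the squares and bands of a cell $\epsilon$ form an abstract oriented surface $M_\epsilon$.

**Proposition 4.3.** *There is a network in which every component of every $M_\epsilon$ has genus $0$ and contains at most one grid rectangle.*

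**Proof.** *Step 1: words.* Let $\Gamma$ be the free group on the tuples. For $\epsilon=(u,a)$, let $\Gamma_\epsilon$ be generated by the tuples with $E_a=e_u$. Define words $\mu(v)\in\Gamma$ as follows.

- $\mu(E)=E$ for a tuple, and $\mu(v)=1$ if an entry of $v$ is $0$.
- For any other type of indicator vectors, fix once and for all a column $c$ and a row $u$ with $v_c(u)=1$ and $v_c\ne e_u$. Put $\mu(v)=\mu(v[c:v_c-e_u])\,\mu(v[c:e_u])$.
- If $v_c=-e_u$ and the other entries are indicator vectors, put $\mu(v)=\mu(v[c:e_u])^{-1}$.

Only such types will occur. Go round the boundary of a square. At each end of type $v$ write $\mu(v)$ or $\mu(v)^{-1}$, according as the other square is crossed positively or negatively. The two squares at an end receive opposite exponents, and a mirror image inverts all words.

Put $e=e_{u_b}$ and $e'=e_{u_c}$, and display only the columns $b,c$. The word of the $a$-square of a junction then expresses the equation
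$$\mu(e,y_c)\,\mu(y_b+e,e')=\mu(y_b,e')\,\mu(e,y_c+e').\tag{4.1}$$

An end with columns $a,b$ whose type $v$ is not a tuple can be *split*. Join it to the junction with $y_a=y_b=0$, $u_c=u$, and $y_c=v_c-e_u$ (or $y_c=-e_u$), where $c,u$ are as in the definition of $\mu(v)$. Repeat this at the new ends. By (4.1), each original square grows into a disc whose ends are tuples spelling its word. Each additional disc has trivial word. From now on every node is understood to be split in this way.

Let $\mathcal N_\epsilon\subset\Gamma_\epsilon$ be the normal closure of the words of plain junctions. Let $\mathcal R_\epsilon$ be the normal closure of these words and the words of stops. Put
$$A_\epsilon=\mathcal R_\epsilon/[\Gamma_\epsilon,\mathcal R_\epsilon],\qquad A=\bigoplus_\epsilon A_\epsilon .$$
A node whose words lie in the groups $\mathcal R_\epsilon$ has a class in $A$.

*Step 2: the class of any element of a single $\mathcal N_\epsilon$ is an integer combination of classes of junctions.* Call an equation in $\Gamma_\epsilon$ *free* if its word has this property. Consequences of free equations are free. We show that every plain equation (4.1) is free, by induction on the number of tuples in the type $(y_b+e,y_c+e')$.

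Suppose first that $y_b\neq0$ and $y_c\neq0$. Take the junction with $y_a=0$. Its equations on the squares $b$ and $c$ are smaller, hence free. So the one on the square $a$ is free.

If $y_b=y_c=0$, the equation is trivial. By symmetry there remains $y_b=0\neq y_c$. Then (4.1) says that $\mu(v)$ may be computed by splitting off the row $u_c$ in column $c$. Let $(c',u')$ be the choice made in the definition of $\mu(v)$.

Suppose that $c'\ne c$. Display the columns $c,c'$, and write $v=(y+e_1,y'+e_2)$, where $e_1$ and $e_2$ are the unit vectors split off. Use the definition of $\mu$, smaller equations, and the case already treated:
$$\begin{aligned}\mu(v)&=\mu(y,y')\,\mu(e_1,y')\,\mu(y+e_1,e_2)\\&=\mu(y,y')\,\mu(y,e_2)\,\mu(e_1,y'+e_2)=\mu(y,y'+e_2)\,\mu(e_1,y'+e_2).\end{aligned}$$

Suppose that $c'=c$ and $u'\ne u_c$. By smaller equations it suffices to commute $X=\mu(v[c:e_{u'}])$ with $Y=\mu(v[c:e'])$. Put $Z=\mu(v[c:e_{u'}+e'])$. Compare two junctions of the same handedness with $y_a=0$ and $y_c=e_{u'}$, one with $y_b=0$ and the other with $y_b=-e$.

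- On the square $a$, their equations are $XY=Z$ and $X=Y^{-1}Z$. The latter is equivalent to a plain equation.
- On the square $b$, their equations coincide.
- On the square $c$, both equations are trivial.

So the difference of their classes is the class of a commutator of $X$ and $Y$ in $A_\epsilon$ alone. This completes the induction.

*Step 3: junctions and stops can be added to the grid nodes so that the total class is $0$.*

Fix $\epsilon=(u,a)$, and let $(U_j)_{j\neq a}$ be subsets of $W$. Build this family from empty sets by adding one element at a time. Adding $u'$ to column $c$ contributes the factor $\mu(v)$, where $v_a=e_u$, $v_c=e_{u'}$, and the other entries are the current sets.

By (4.1), consecutive steps in different columns can be interchanged modulo $\mathcal N_\epsilon$. So all steps in any one column can be postponed to the end, and then only they contribute. Using two different columns, we see that the product $\Psi((U_j))\in\Gamma_\epsilon/\mathcal N_\epsilon$ does not depend on the order. It is multiplicative under disjoint unions in each column, and it agrees with $\mu$ if some $U_j$ is a singleton.

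The word of a grid rectangle represents $\Psi((U_j))^{\pm1}$, with each $U_j$ equal to $R_s$ or its complement. Modulo $\mathcal R_\epsilon$, $\Psi$ is trivial when some $U_j=W$. So complementing one $U_j$ inverts it. We may therefore make all $U_j$ equal to the one of these two $k$-sets that contains $u$. Then all tuples involved are noninjective. Hence the grid words lie in $\mathcal R_\epsilon$.

Next we show that the homomorphism
$$\mathcal R_\epsilon/\mathcal N_\epsilon[\Gamma_\epsilon,\mathcal R_\epsilon]\longrightarrow\Gamma_\epsilon^{\rm ab}\tag{4.2}$$
is injective. Its domain is generated by the noninjective tuples and the *stars* $\mu(E[c:\mathbf1])$. A star whose unit entries are not distinct is a sum of noninjective tuples. The other stars correspond to the $(k-2)$-faces of the complex $\Delta_{k,2k-1}$ on the columns $J\setminus\{a\}$ and the rows $W\setminus\{u\}$.

For an element of the kernel, the coefficients of these stars form, with the usual signs, a cocycle. By Lemma 2.2 it is a coboundary. The coboundary of a face missing the columns $c,c'$ is the difference of the two expansions of $\Psi$ with $U_c=U_{c'}=W$ into stars. So it vanishes in the domain, up to noninjective tuples. Thus the element is a combination of noninjective tuples. These are independent in $\Gamma_\epsilon^{\rm ab}$, so the element is $0$.

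Identify $\bigoplus\Gamma_\epsilon^{\rm ab}$ with $(\mathbb Z^W)^{\otimes r}\otimes\mathbb Z^J$. Grids with odd and even $s$ have opposite handedness. So the grid nodes have total image $\pm\sum n_R\sigma_R$, which lies in $\mathcal T$. The images of the stops generate $\mathcal T$. Add stops to make the total image $0$. By (4.2), the total class is then represented by elements of the groups $\mathcal N_\epsilon$. By Step 2, junctions cancel it.

*Step 4: assembly.* Adding a node together with its mirror image supplies a pair of discs with inverse words on a chosen cell. Its other discs form null lists.

Each grid word is a product of conjugates of words of junctions and stops. So by adding such pairs we can put each grid disc into a null list containing no other grid disc. The remaining discs of $\epsilon$ have total class $0$, so the product of their words lies in $[\Gamma_\epsilon,\mathcal R_\epsilon]$. An element of this subgroup is a product of conjugates of node words in which each word occurs as often as its inverse. Further pairs therefore complete the remaining discs to a null list.

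Lemma 2.4 now prescribes, for each cell separately, a pairing of the free ends with the required properties. It remains to realize all these pairings at once.

Fix a tuple $E$. Regard a free end of type $E$ as an arrow from the column with exponent $+1$ to the column with exponent $-1$. The pairings show that these arrows form a circulation on $J$. A junction with $y_a=y_b=y_c=0$ and ends of type $E$ adds a directed triangle. Each of its squares has only two ends and merely prolongs a band. Triangles generate all circulations. So, after adding such junctions, we can match the arrows with opposite arrows and join them by tubes.

To correct the pairing in column $a$, take tubes on two of its strands, with other columns $b$ and $b'$. Choose $c\notin\{a,b,b'\}$. Replace each of the two tubes by two such junctions, connected by tubes with columns $(a,c)$ and $(c,b)$, respectively $(a,c)$ and $(c,b')$. Now exchange the far ends of the two $(a,c)$-tubes. This reconnects the two $a$-strands and adds an annulus in column $c$. It changes no other pairing. Repeating the operation gives the prescribed surfaces together with some annuli. □

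### 4.3 The walls

We now attach surfaces to the cells. They lie in $\Omega$, apart from the bottom sides of the grid rectangles. A surface is either *solid*, meaning that it is cooriented and has an integer multiplicity, or *idle*, meaning that it has multiplicity $0$. One solid surface may belong to several cells of one column; its multiplicity is then a vector in $\mathbb Z^W$. Let $m_\epsilon$ be the chain of solid surfaces of $\epsilon$.

A *double curve* is an intersection curve of two sheets of different columns. These two columns are *thin* along it. Together with the surfaces we construct a finite graph $G$ with the following properties.

**(G1)** Each edge of $G$ is an arc of a double curve and meets no further sheet in its interior. It carries a label in $\mathbb Z^W$ for each non-thin column. Each foot is the end of a vertical edge whose labels are all $1_{R_s}$.

**(G2)** Every other vertex has a small ball disjoint from all $\partial m_\epsilon$. On this ball each column has a $\mathbb Z^W$-valued label function, whose jumps are exactly the multiplicities of the solid sheets of that column. These functions agree with the labels of the edges at the vertex.

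**(G3)** Every double curve that leaves such a vertex and is not an edge of $G$ is *dead*: either some non-thin column has label $0$ on it, or it is the blind half-axis of a stop.

We use two local operations. In both, a label that is not mentioned is continued as a constant.

**Closing.** Suppose that an edge runs along two idle sheets. Let it cross a small solid disc of a third column $c$, whose multiplicity is the label $v_c$ of the edge. Make the crossing a vertex. Give the two idle columns label $0$ there, and give $c$ the label $v_c$ before the disc and $0$ after it. All other double curves at this vertex are dead.

**Bridging.** Suppose that two edges run on an idle sheet $\Lambda$ of column $a$, along solid sheets of columns $b$ and $b'$, possibly equal. For each of them, the multiplicity of its solid sheet and its labels give vectors $v_j$, $j\neq a$. Suppose that these families coincide.

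Join the edges by an arc in $\Lambda$, so that the whole curve is consistently cooriented in $\Lambda$ and turns toward its positive side at both corners. Choose $c\notin\{a,b,b'\}$. Along the arc, slightly prolonged, erect a narrow solid strip transverse to $\Lambda$, of column $c$ and multiplicity $v_c$. The arc becomes an edge with labels $v_j$.

At the corner on the sheet of $b$, use the label $0$ for $a$. For $j=b,c$ use $0$ on the negative side and $v_j$ on the positive side. The two curves bounding the positive quadrant of $\Lambda$ are edges of $G$, and the other four are dead. Treat the other corner in the same way.

*Step 1: idle discs.* Take the network of Proposition 4.3. Place its junctions and stops in disjoint cubes in $\Omega$. All its squares and bands will be solid, of multiplicity $1$.

Enlarge each square in its plane by an idle collar; a grid rectangle is enlarged upward only. For each component of $M_\epsilon$, connect its enlarged squares by narrow idle ribbons, in a tree pattern and respecting coorientations. This gives a disc $\Sigma$. The ribbons avoid the cubes, and we keep the discs $\Sigma$ of any one column disjoint.

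The component has genus $0$ and at most one grid rectangle. So it embeds in $\Sigma$ by a map that is the identity on the squares. The midlines of its bands become disjoint arcs in $\Sigma$, which we call *legs*.

The actual tube leaves each end obliquely. In local coordinates $(\xi,\eta,\zeta)$, the solid sheets are $\xi=0$ and $\eta=0$ for $\zeta\le0$, and $\xi=-\zeta$ and $\eta=-\zeta$ for $\zeta\ge0$. The idle collars are $\xi=0$ and $\eta=0$ for $\zeta\ge0$. We call the origin a *branch point*.

Four double curves go on from a branch point. The solid–solid curve is the core of the tube. The idle–idle curve is closed at once. Each of the two solid–idle curves is the beginning of a leg, and we complete each leg by bridging. The type of the tube supplies the labels. At a branch point, and at the centre of a stop, the two thin columns have label $0$ on the negative sides of their solid sheets.

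*Step 2: tubes and caps.* Let $O_a$ be the union of the legs of column $a$ and of all segments from centres of nodes, or from feet, to branch points.

Consider a band of column $a$. Take its boundary arc on the negative side of the other band of its tube. Close this arc by the path in $\Sigma$ that runs beside the corresponding leg, on its negative side. We route each tube, with columns $a$ and $b$, so that its two loops are null-homotopic in $\Omega\setminus O_a$ and $\Omega\setminus O_b$ respectively.

This is possible because
$$\pi_1\big(\Omega\setminus(O_a\cup O_b)\big)\to\pi_1(\Omega\setminus O_a)\times\pi_1(\Omega\setminus O_b)$$
is onto. Indeed, without the legs the complement is simply connected. So the first factor is normally generated by meridians of legs of column $a$, and these are trivial in the second factor. The same holds with $a$ and $b$ exchanged. We may thus correct both loops by inserting one detour into the tube.

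Take the tubes narrow, disjoint, and away from the cubes and the bridges. Span each loop of column $a$ by a singular disc in $\Omega\setminus O_a$, in general position. This *cap* is an idle surface of the cell of the band. For each component of $M_\epsilon$, the abstract 2-complex $Y$ formed by $\Sigma$, the bands and the caps is simply connected.

*Step 3: crossings.* So far $G$ consists of the segments in the nodes, the cores of the tubes, the legs, and the short closed-off curves. Conditions (G1)–(G3) fail only at finitely many points, where an idle sheet $\Lambda$ crosses a core or a leg transversally. Make each such point a vertex. Each solid sheet through it has label $0$ on its negative side. We repair it in a small ball, as follows.

(i) *$\Lambda$ crosses a leg.* By construction its column differs from the column of the disc $\Sigma$ carrying the leg. Give the latter column label $0$. The new curves on the solid sheet are then dead. The other new curves are idle–idle, and we close those that are not dead.

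(ii) *$\Lambda$ crosses a core with columns $a,b$, and belongs to a third column.* The two new curves bounding the positive quadrant of $\Lambda$ are the only ones that are not dead. Bridge them across this quadrant.

(iii) *$\Lambda$ crosses a core with columns $a,b$, and belongs to column $a$.* There are two new curves, running in opposite directions along the band of $b$. No cap is attached to the band of $a$ on the positive side of $b$. Cut a notch into that side, so that the boundary of the band passes close to the vertex. Bridge the two curves by an arch in $\Lambda$ that goes round this boundary. The complex $Y$ remains simply connected.

Now (G1)–(G3) hold.

*Step 4: bigons.* For each edge of the present graph and each column $c$ that is not thin on it, make the following change at a separate place on the edge.

Let the edge be the $\zeta$-axis, with sheets $\xi=0$ and $\eta=0$. Add a small solid disc $\xi+\eta=1-|\zeta|$ of column $c$, whose multiplicity is the label of $c$. Its positive side is $\xi+\eta>1-|\zeta|$. At the two new triple points, each of the three columns has label $0$ on its negative side and its multiplicity on its positive side.

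Replace the segment $|\zeta|<1$ in $G$ by the two arcs of the new disc in the half-planes $\xi=0,\ \eta>0$ and $\eta=0,\ \xi>0$. The other curves at the triple points are dead. The two arcs form a *bigon*. It bounds a *lens*, namely the part of the new disc with $\xi,\eta\ge0$. We say that the bigon *involves* these three columns. Conditions (G1)–(G3) persist.

*Step 5: the map $g$.* Let $g$ be the cone over the drawing. We change it on the cells and their walls.

Each boundary circle of a component of $M_\epsilon$ bounds a singular disc in $Y$. By the Hurewicz theorem, we can alter one of these discs by a sphere so that their sum is the fundamental chain of the component.

If a circle contains the bottom side of a grid rectangle, glue its disc to the wall of $\epsilon$ along that segment. The edge $g(\epsilon)$ then follows the rest of the circle instead of the segment.

For every other circle, let $g(\epsilon)$ make a lasso. It leaves the plane along a generic arc in $\Omega$, goes round the circle, and returns along the arc. Add the disc to the wall. Do the same, with the appropriate multiplicities, for the solid discs and strips added by closing, bridging and Step 4.

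The wall of $\epsilon$ is still the image of a triangle. It lies in the union of the original cone with the surfaces and arcs of $\epsilon$. Its chain is the original cone plus $m_\epsilon$. The edges $g(\epsilon)$ and the arcs miss $G$.

We take general position away from $G$. Thus surfaces and arcs of two columns meet in a graph, those of three columns meet in finitely many points, and those of four columns do not meet.

### 4.4 Proof of Theorem 4.1

Let $\Xi$ consist of the segments from $o$ to the vertices and crossings of the drawing, together with the points of $\Omega$ on surfaces or arcs of two different columns. Let $Z\subset\Xi$ be the finite set consisting of $o$ and the points on three different columns.

Suppose that a point lies in $g(\beta_l*o)$ for disjoint sets $\beta_l\subset V$ with $|\beta_l|\le2$. Then it lies in $\Xi$ if $\sum(3-|\beta_l|)\ge2$, and in $Z$ if this sum is at least $3$.

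Let $H$ be the union of the balls of (G2), much thinner closed tubes about the edges of $G$, and thin neighbourhoods of the lenses. We choose it to miss the edges $g(\epsilon)$ and the arcs. Also $H\cap\Xi$ consists only of $G$ and initial pieces of dead curves.

Define functions $y_j:\mathbb R^3\to\mathbb Z^W$ as follows.

- In the balls, use the given label functions.
- On the rest of the tube about an edge, use the label of the edge if $j$ is not thin on it.
- Near a lens that does not involve $j$, continue the constant label of its bigon.
- Everywhere else put $y_j=0$.

Regard $y(\epsilon)=y_j(u)$, for $\epsilon=(u,j)$, as a 3-chain, and put $y=0$ on the other edges. For an oriented triangle $\tau\subset V$, let $B_\tau$ be the cone from $o$ over its planar winding number function, plus $y(\partial\tau)$. Put
$$D_\tau=(\text{sum of the three oriented walls of }\tau)-\partial B_\tau .$$
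We orient walls so that $\partial D_\tau=g(\partial\tau)$. The assignment $\tau\mapsto D_\tau$ is a coboundary, since all its terms are.

The chain $D_\tau$ has no part below the plane. Suppose that $\tau$ has exactly one column $j$. Then (G1), (G2) and (D2) show that $|D_\tau|$ misses:

- the interiors of the balls of (G2);
- the edges of $G$ on which $j$ is not thin, including their feet;
- the lenses that do not involve $j$.

For each triangle $\tau$ containing a column, choose finitely many *doors*, all distinct and in general position on $\Xi$.

- Choose one outside $H$ on every edge of $\Xi$ above the plane that is not an edge of $G$.
- If $\tau$ has exactly one column, choose one on every edge of $G$ on which that column is thin.
- If $\tau$ has several columns, choose one on every edge of $G$.

Define closed sets
$$X_\tau=|D_\tau|\cup g(\partial\tau)\cup\{\text{doors of }\tau\},\qquad X_{\tau*o}=X_\tau\cup|B_\tau|\cup g(\partial\tau*o).$$
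For a vertex, an edge, or a cone over one, let $X_\sigma=g(\sigma)$.

**Claim.** *Let $\beta_1,\dots,\beta_r\subset V$ be disjoint, with $1\le|\beta_l|\le3$. Let each $\sigma_l$ be $\beta_l$ or $\beta_l*o$, with $\sigma_l=\beta_l$ at least once. Then $\Xi\cap\bigcap_lX_{\sigma_l}=\emptyset$.*

Let $x$ be a common point. It is not below the plane, because one face misses $o$. If it is in the plane and is not a foot, all the $\beta_l$ cover it, contrary to (D1). So $x$ is a foot or lies in $\Omega$.

By (D3), every $\beta_l$ then contains a column, hence exactly one. Each also contains a row. Since $|V|=3r-2$, at least two of them are cells.

If $x\notin H$, each $\beta_l$ has a surface or arc of its own column through $x$, or else $x$ is its door. This allows at most four faces, whereas $r\ge6$.

Let $x\in H$. The face that misses $o$ must be a triangle, because the edges miss $H$. So $x$ is not a vertex of $G$ other than a foot. Hence exactly two columns have sheets through $x$, the two cells are in these columns, and the triangle is in a non-thin column. This excludes $x\in G$.

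So $x$ is on a dead curve. Every $\beta_l$ in a non-thin column $j$ is a triangle $(j,u,u')$ with $y_j(u)\ne y_j(u')$ on that curve. This is impossible if a label is $0$ or $\mathbf1$. For a stop whose type is a noninjective tuple, it forces two faces to share a row. The Claim follows.

We now extend $g$ to a map $f$. Let $\tau$ be a triangle, and enlarge $\Xi$ to a set $\Xi_\tau$ as follows.

- If $\tau$ has no column, add $C$.
- If $\tau$ has exactly one column, add the lenses that do not involve it.
- Otherwise add nothing.

Remove from $\Xi_\tau$ a small open regular neighbourhood of $X_\tau$ to obtain $\Phi_\tau$. Remove also one of $X_{\tau*o}$ to obtain $\Phi'_\tau\subset\Phi_\tau$.

The components of both sets are collapsible. If $\tau$ has no column, then $\Phi_\tau$ is star-shaped about $o$, and $\Phi'_\tau$ consists of a truncated cone and segments.

If $\tau$ has a column, the doors cut every edge above the plane that is not in $G$. If it has several columns, they also cut every edge of $G$. If it has exactly one column $j$, every edge that $G$ had before Step 4 is cut: either $j$ is thin on it, or $j$ is thin on both arcs of a bigon inserted in it. A bigon involving $j$ is itself cut. Every other bigon is filled by its lens, and the filled bigon is either kept whole or removed whole. What remains is a forest with some bigons filled.

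By Lemma 2.5, the loop $g(\partial\tau)$ bounds a singular disc $f(\tau)$ in $\mathbb R^3\setminus\Phi_\tau$, and we may take this disc homologous there to $D_\tau$. The sphere $f(\partial(\tau*o))$ is then homologous in $\mathbb R^3\setminus\Phi'_\tau$ to $\pm\partial B_\tau$, which bounds in that set. So $f$ extends over $\tau*o$ avoiding $\Phi'_\tau$.

For a tetrahedron $\theta\subset V$, let $Z_\theta$ be the set of points of $Z$ that lie in no $X_\tau$ with $\tau\subset\theta$. Since $D$ is a coboundary, $f(\partial\theta)$ is null-homologous in $\mathbb R^3\setminus Z_\theta$. Extend $f$ over $\theta$ avoiding $Z_\theta$.

Take the removed neighbourhoods so small that they contain no new points of $Z$ and that the Claim remains true for them. Identifying the $k$ extra vertices with $o$, we have defined $f$ on the 3-skeleton of the simplex with $4r-3$ vertices.

Suppose that $r$ disjoint faces have a common image point $x$, and let $\beta_l$ be their parts in $V$. One face contains no extra vertex, so $x\ne o$ and no $\beta_l$ is empty. Also $\sum(3-|\beta_l|)\ge2$, so $x\in\Xi$.

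If some $\beta_l$ is a tetrahedron, then the parts with at most two vertices contribute at least $3$ to this sum, so $x\in Z$. We can then replace each tetrahedron by one of its triangles $\tau$ with $x\in X_\tau$. In all cases we contradict the Claim.

Thus $f$ is an almost $r$-embedding of the 3-skeleton, and Lemma 2.6 completes the proof. □

## 5 Applications

### 5.1 The topological Tverberg conjecture

**Theorem 5.1.** *If $d\ge3$ and $r$ is not a prime power, there is an almost $r$-embedding of the $(r-1)(d+1)$-dimensional simplex in $\mathbb R^d$.*

**Proof.** The case $d=3$ is Theorem 4.1. To pass from $d$ to $d+1$ we use the standard step [10]. Send $r-1$ new vertices to a point outside $\mathbb R^d\subset\mathbb R^{d+1}$, and extend the map linearly along the join. Among $r$ disjoint faces, one has no new vertex. So a common point lies in $\mathbb R^d$, and then all its preimages lie in the old simplex. □

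For example, the 20-dimensional simplex has an almost 6-embedding in $\mathbb R^3$. The corresponding example in [3] maps the 70-dimensional simplex to $\mathbb R^{13}$.

### 5.2 Mixed Pareto quasi-optimization problems

**Proof of Theorem 1.1.** Theorem 3.1 gives (a)$\Rightarrow$(b), and Theorem 5.1 gives (c)$\Rightarrow$(a).

For (b)$\Rightarrow$(c), let $f:\Delta\to\mathbb R^d$ be continuous. Take $K=\Delta$, let $D$ be a ball containing $f(\Delta)$, and put $S\equiv D$ and $T\equiv K$. Define
$$F_1(y,v,x)=\big(\|v-e_i\|^2\big)_{i=1}^N,\qquad F_2(y,x,t)=\|t-f(y)\|^2\,(1,\dots,1).$$
These data are regular. If $\bar y\notin\Delta_I$, its nearest point in $\Delta_I$ is strictly closer to every $e_i$ with $i\in I$. So every solution of $(P_I)$ has $\bar y\in\Delta_I$ and $\bar x=f(\bar y)$. A common decision of $r$ disjoint groups is therefore a common point of the images of $r$ disjoint faces. □

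An almost $r$-embedding can be approximated by a polynomial one. So, for $d\ge3$ and $r$ not a prime power, (b) already fails for constant constraint maps and polynomial criteria that are strongly convex in the variable being optimized. In particular, there is such a problem with $21$ criteria and decisions in $\mathbb R^3$ in which no six disjoint groups of criteria have a common decision.

## References

[1] Nguyen Thi Quynh Anh, *On the existence of solutions to mixed Pareto quasi-optimization problems*.

[2] Avvakumov, S., Karasev, R. and Skopenkov, A., *Stronger counterexamples to the topological Tverberg conjecture*, arXiv:1908.08731.

[3] Avvakumov, S., Mabillard, I., Skopenkov, A. and Wagner, U., *Eliminating higher-multiplicity intersections, III. Codimension 2*, arXiv:1511.03501.

[4] Bárány, I., Shlosman, S. B. and Szűcs, A., *On a topological generalization of a theorem of Tverberg*, J. London Math. Soc. 23, 1981, 158–164.

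[5] Björner, A., Lovász, L., Vrećica, S. T. and Živaljević, R. T., *Chessboard complexes and matching complexes*, J. London Math. Soc. 49, 1994, 25–39.

[6] Blagojević, P. V. M., Frick, F. and Ziegler, G. M., *Barycenters of polytope skeleta and counterexamples to the topological Tverberg conjecture, via constraints*, J. Eur. Math. Soc. 21, 2019, 2107–2116.

[7] Cellina, A., *Approximation of set valued functions and fixed point theorems*, Ann. Mat. Pura Appl. 82, 1969, 17–24.

[8] Frick, F., *Counterexamples to the topological Tverberg conjecture*, Oberwolfach Reports 12, 2015, 318–321.

[9] Gromov, M., *Singularities, expanders and topology of maps. Part 2*, Geom. Funct. Anal. 20, 2010, 416–526.

[10] de Longueville, M., *Notes on the topological Tverberg theorem*, Discrete Math. 241, 2001, 207–233.

[11] Lyndon, R. C. and Schupp, P. E., *Combinatorial Group Theory*, Springer, 1977.

[12] Mabillard, I. and Wagner, U., *Eliminating higher-multiplicity intersections, I. A Whitney trick for Tverberg-type problems*, arXiv:1508.02349.

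[13] Özaydin, M., *Equivariant maps for the symmetric group*, preprint, University of Wisconsin–Madison, 1987.

[14] Rourke, C. P. and Sanderson, B. J., *Introduction to Piecewise-Linear Topology*, Springer, 1972.

[15] Schöneborn, T. and Ziegler, G. M., *The topological Tverberg theorem and winding numbers*, J. Combin. Theory Ser. A 112, 2005, 82–104.

[16] Tverberg, H., *A generalization of Radon's theorem*, J. London Math. Soc. 41, 1966, 123–128.

[17] Volovikov, A. Yu., *On a topological generalization of the Tverberg theorem*, Math. Notes 59, 1996, 324–326.
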